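# EFFICIENT ESTIMATION OF SMOOTH PARAMETERS IN NONPARAMETRIC COMPONENTS OF VARIANCE MODELS

Claude

*Autonomous unpublished manuscript*

A components of variance model expresses each observation as a sum of independent random effects, one from each stratum of variation. If the data fall into many small clusters, the distributions of the effects can be recovered without parametric assumptions. How accurately can their features be estimated? Is the analysis of variance still the best way to estimate their variances? We answer these questions for designs, nested or crossed and possibly unbalanced, that consist of independent clusters of finitely many types, have identifiable variances and contain an unconfounded effect in each stratum. The distributions need only satisfy a moment condition and have characteristic functions that vanish on no interval. For moments, values of characteristic functions and other smooth parameters we find the exact local asymptotic minimax risk, with neighborhoods shrinking after the number of clusters has diverged. An explicit estimator attains it. For a real parameter, the optimal variance is the upper semicontinuous envelope of the usual semiparametric information bound. In the balanced one-way layout with at least three replicates, the analysis of variance is efficient if and only if the errors are normal, and its efficiency can be arbitrarily close to zero.

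*AMS subject classifications.* Primary 62G20, 62J10; secondary 62E10, 62G05.

*Key words and phrases.* Analysis of variance, characteristic function, deconvolution, local asymptotic minimax, random effects, semiparametric efficiency.

## 1. Introduction.

The division of variability among several sources is one of the oldest tasks of statistics, with applications from animal breeding to interlaboratory trials and panel data; see Searle, Casella and McCulloch (1992). Its classical optimality theory has two branches. One assumes normal effects and leads to likelihood methods. The other drops normality but admits only quadratic unbiased estimators, and in balanced designs leads to the analysis of variance [Graybill and Hultquist (1961)]. Neither says how well one can do when the distributions are unknown and every estimator is allowed.

Hall and Yao (2003) studied the one-way layout with unknown distributions, and showed that two replicates per group suffice for consistent estimation. Under moments of order exceeding 2, their estimators of the characteristic functions are root-$n$ consistent on any zero-free interval about the origin. They regarded efficiency as apparently out of reach. They also noted that their methods do not readily use unreplicated groups, and that good estimators of moments beyond the fourth are hard to find.

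This paper has three aims: (1) to find the smallest attainable asymptotic risk for smooth parameters of the distributions, including variance components, higher moments and values of characteristic functions; (2) to attain that risk by an explicit method which uses all the data, unreplicated groups included; and (3) to determine when the analysis of variance is already efficient.

We achieve the first two aims for multilevel designs built from independent clusters of finitely many types, under the design conditions (2.3). Apart from moments, the only assumption on the distributions is that no characteristic function vanishes on an interval. They may be discrete, singular or bounded. Efficiency is meant in the local minimax sense of Hájek (1972) and Koshevnik and Levit (1976): the maximum risk is taken over a fixed neighborhood, the sample size diverges, and then the neighborhood shrinks. We treat the third aim for the balanced one-way layout. Some restriction on the parameter is unavoidable, for we show that an unsmoothed distribution function cannot be estimated uniformly consistently on any neighborhood.

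The usual route to efficiency [Bickel, Klaassen, Ritov and Wellner (1993)] is to estimate the nuisance distributions and then solve an equation for the efficient influence function. Here the first step can converge logarithmically slowly, and the second is ill posed. We instead correct a pilot estimator using polynomial identities that the joint characteristic function satisfies exactly. The main task is to prove that nothing more can be gained. A perturbation of the data distribution that respects the identities corresponds only formally to perturbations of the effects, whose Fourier transforms may grow rapidly. We show that it becomes a true perturbation after each effect has been given a little independent noise and a slight change of tail. Adding noise cannot increase information, and this yields the matching lower bound.

Identification from replicates goes back to Kotlarski (1967), and was extended to characteristic functions with zeros by Neumann (2007) and Evdokimov and White (2012). Convergence rates have been studied by Li and Vuong (1998), Delaigle, Hall and Meister (2008), Bonhomme and Robin (2010), Comte and Kappus (2015), Kurisu and Otsu (2022) and Capitao-Miniconi, Gassiat and Lehéricy (2024). Cox and Hall (2002) treat moments, Kato, Sasaki and Ura (2018) give confidence bands, and Escanciano (2020) gives conditions under which latent distribution functions are not regularly estimable. Efficiency theory is available for related problems in which the errors are normal [Bickel and Ritov (1987)] or have a known law [Trabs (2015)], or in which a linear transformation of the data reveals the components [Chen and Bickel (2006)]. We know of no earlier attained efficiency bound for the present model with all its distributions unknown.

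Several of our tools are familiar. Efficient use of many moment conditions, or of the empirical characteristic function, appears in Feuerverger and McDunnough (1981), Chamberlain (1987) and Carrasco and Florens (2000). Our identities are analogues of the binomial equations of log-linear models [Diaconis and Sturmfels (1998)]. Meister and Neumann (2010) use replicates to get past zeros of a characteristic function.

## 2. Methodology.

### 2.1. *Designs and models.*

The one-way layout is

$$X_{js}=\mu+\xi_j+\varepsilon_{js},\qquad 1\le j\le n,\quad 1\le s\le r(j). \tag{2.1}$$

More generally, suppose there are $K\ge2$ strata and $n$ independent clusters $X_1,\dots,X_n$. Each cluster has one of finitely many types. There are $n_d$ clusters of type $d$, where $n_d/n\to\pi_d>0$. Type $d$ is specified by a size $r_d$ and partitions $\mathcal B_{d1},\dots,\mathcal B_{dK}$ of $\{1,\dots,r_d\}$, and a cluster of that type is distributed as

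$$X=\mu\mathbf 1+\sum_{k=1}^K\sum_{B\in\mathcal B_{dk}}Z_{kB}\mathbf 1_B. \tag{2.2}$$

Here $\mathbf 1_B$ is the indicator vector of $B$, and the effects $Z_{kB}$ are independent. Those in stratum $k$ have distribution $F_k$, with mean zero, variance $\sigma_k^2$ and characteristic function $\phi_k$. In (2.1), the types are the group sizes, $F_1$ is the law of $\xi_j$ and $F_2$ that of $\varepsilon_{js}$. Put $r=\max_d r_d$. The letters $s,s'$ will always index coordinates within a cluster.

Let $A(d,s,s')$ be the set of strata in which $s$ and $s'$, possibly equal, share a block. The covariance of $X_s$ and $X_{s'}$ is the sum of $\sigma_k^2$ over this set. We assume that

$$\begin{aligned}&\text{(a) the indicator vectors of the sets }A(d,s,s')\text{ span }\mathbb R^K;\\&\text{(b) for each }k\text{ there are }d\text{ and }B\in\mathcal B_{dk}\text{ with }B\notin\mathcal B_{dk'}\text{ for all }k'\ne k.\end{aligned} \tag{2.3}$$

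Part (a) says that covariances determine the variance components, and (b) that each stratum has an unconfounded effect. Both hold in (2.1) if $r\ge2$. They also hold for nested clusters with at least two branches at each level, and for row-by-column clusters, of size at least $2\times2$, with row, column and error effects.

Fix an integer $q\ge1$. Let $\Theta$ consist of all $\theta=(\mu,F_1,\dots,F_K)$ with finite moments of order $2q$. Convergence in $\Theta$ means convergence of $\mu$, and of each $F_k$ in the Wasserstein metric of order $2q$. Characteristic functions will require only $q=1$, and variances $q=2$. At the point where efficiency is assessed we assume that

$$\text{none of }\phi_1,\dots,\phi_K\text{ vanishes throughout a nondegenerate interval.} \tag{2.4}$$

A *frequency* is a vector $t\in\mathbb R^{r_d}$ labeled by a type $d$. Writing $t_B=\sum_{s\in B}t_s$, we have

$$\chi(t)\equiv E(e^{it\cdot X})=e^{i\mu t\cdot\mathbf 1}\prod_{k}\prod_{B\in\mathcal B_{dk}}\phi_k(t_B). \tag{2.5}$$

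Let $\hat\chi(t)$ be the corresponding average over clusters of type $d$.

### 2.2. *Pilot estimators.*

Choose $t_0>0$ with $t_0^2\operatorname{var}(X_s)<2$, so that no $\phi_k$ vanishes on $[-t_0,t_0]$. On that interval Kotlarski's formula gives

$$\sum_{k\in A(d,s,s')}\log\phi_k(x)=i\int_0^x\left\{\frac{E(X_{s'}e^{iyX_s})}{E(e^{iyX_s})}-\mu\right\}dy. \tag{2.6}$$

By (2.3)(a), each $\log\phi_k$ is a fixed linear combination of these expressions.

Suppose all the $\phi_k$ are known on $[-T,T]$. Fix $k$, and take $d$ and $B$ from (2.3)(b). Let $a_s=1/|B|$ for $s\in B$ and $a_s=-1/r$ otherwise. Then $a_B=1$, while $|a_{B'}|\le1-1/r$ for every $B'\ne B$. Put

$$H_T=\Bigl\{v:v_B=0,\ \sum_s|v_s|\le T/r^2\Bigr\}.$$

For $v\in H_T$ write $\chi(xa+v)=\phi_k(x)W(x,v)$, where $W$ collects the remaining factors in (2.5). If $|x|\le(1+1/r)T$, the characteristic functions in $W$ have arguments in $[-T,T]$. Hence

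$$\phi_k(x)=\frac{\int_{H_T}\chi(xa+v)\overline{W(x,v)}\,dv}{\int_{H_T}|W(x,v)|^2\,dv} \tag{2.7}$$

extends $\phi_k$ to a longer interval. Finitely many steps reach any given argument. Replacing expectations by sample means gives pilot estimators.

For moments we use instead the fact that the joint cumulant of $X_{s'}$ and $m-1\ge1$ copies of $X_s$ is the sum, over $k\in A(d,s,s')$, of the $m$th cumulants of $F_k$.

These constructions have a common form. Call $\tau:\Theta\to\mathbb R^p$ *smooth at* $\theta$ if, on a neighborhood of $\theta$,

$$\tau=S(\nu),\qquad \nu=(\nu_d),\qquad \nu_d=E\Phi_d(X).$$

Here each $\Phi_d$ is a continuous map into a separable Hilbert space with $\|\Phi_d(x)\|\le C(1+|x|)^q$, and $S$ is twice continuously Fréchet differentiable near $\nu(\theta)$. The pilot estimator is $\tilde\tau=S(\hat\nu)$, where $\hat\nu_d$ is a sample mean. Statistics are set to zero when undefined. Call a bounded function *band-limited* if its distributional Fourier transform has compact support.

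**PROPOSITION 2.1.** *Under* (2.3) *and* (2.4), *the following are smooth at $\theta$: the mean $\mu$; the moments of each $F_k$ of order at most $q$; the integrals $\int h\,dF_k$ with $h$ bounded, continuous and band-limited; and twice continuously differentiable functions of finitely many of these.*

Thus $\phi_k(x)$ is covered at every $x$, zeros included. So are densities and interval probabilities obtained by Fourier inversion with a fixed cutoff.

No prior knowledge of the variance is needed to select $t_0$. Set aside $\lceil n^{1/2}\rceil$ clusters, compute the standard deviation $\hat\sigma$ of their first coordinates, and take $t_0=1/\lceil1+\hat\sigma\rceil$. Along any sequence $\theta_n\to\theta$ this is, with probability tending to 1, one of at most two admissible values. Our results then apply conditionally on the clusters set aside.

### 2.3. *Identities satisfied by the model.*

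The *content* of a frequency $t$ is the multiset of pairs $(k,t_B)$ with $B\in\mathcal B_{dk}$ and $t_B\ne0$. A *relation* is a pair of lists of frequencies, $(t^1,\dots,t^l)$ and $(v^1,\dots,v^l)$, having the same total content. By (2.5), every relation gives an identity valid throughout $\Theta$:

$$l^{-2}\Bigl\{\prod_{j=1}^l\chi(t^j)-\prod_{j=1}^l\chi(v^j)\Bigr\}=0. \tag{2.8}$$

In (2.1), for example, $\chi(x)=\chi(x,0)$ links unreplicated groups to pairs, and

$$\chi(x+z,y)\chi(x,z)\chi(y+z,0)=\chi(x,y+z)\chi(y,z)\chi(x+z,0).$$

Enumerate the real and imaginary parts of the left side of (2.8), over all relations with rational frequencies. Let $\hat\Delta_1,\hat\Delta_2,\dots$ be their empirical versions.

Let $\mathcal H$ be the Hilbert space of families $u=(u_d)$, where $u_d(X)$ is a real, square-integrable function of a cluster of type $d$ with mean zero. Its inner product is $\langle u,u'\rangle=\sum_d\pi_dE(u_du_d')$. The influence function of $\tilde\tau$ is

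$$\zeta_d(x)=\pi_d^{-1}S_d'(\nu)\{\Phi_d(x)-\nu_d\},$$

where $S_d'$ is the derivative with respect to $\nu_d$. That of $\hat\chi(t)$ is $\pi_d^{-1}\{e^{it\cdot x}-\chi(t)\}$ on the type of $t$, and zero on other types. The product rule gives the influence function $w_i\in\mathcal H$ of $\hat\Delta_i$. Define

$$\mathcal T=\{w_1,w_2,\dots\}^\perp,\qquad \zeta^*=\text{projection of }\zeta\text{ onto }\mathcal T,\qquad V=\langle\zeta^*,\zeta^{*\top}\rangle. \tag{2.9}$$

The matrix $V$ will be the efficiency bound. For real $\tau$ it is the infimum of $\|\zeta-\sum\lambda_iw_i\|^2$ over finite sums. Each of these quantities is continuous in $\theta$, so $V$ is upper semicontinuous.

**PROPOSITION 2.2.** *For $u\in\mathcal H$ put $U(t)=E\{u_d(X)e^{it\cdot X}\}$. Suppose there are functions $\dot\phi_k$, with $\dot\phi_k(0)=0$, such that for all frequencies*

$$U(t)=e^{i\mu t\cdot\mathbf 1}\sum_{(k,B)}\dot\phi_k(t_B)\prod_{(k',B')\ne(k,B)}\phi_{k'}(t_{B'}). \tag{2.10}$$

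*Then $u\in\mathcal T$. Conversely, under* (2.3) *and* (2.4), *every $u\in\mathcal T$ has such a representation with $q$ times continuously differentiable $\dot\phi_k$.*

The usual scores arise as follows. Take bounded functions $b_k$ with $\int b_k\,dF_k=0$, replace $dF_k$ by $(1+zb_k)\,dF_k$, and transfer the resulting means to $\mu$. We call this an *ordinary submodel*, also when $z$ and $b_k$ are vectors. Its score is

$$u_b=E\Bigl\{\sum_{(k,B)}b_k(Z_{kB})\Bigm|X\Bigr\},$$

and the derivative of $\tau$ along it is $\langle\zeta,u_b\rangle$. The closed span $\mathcal T_0$ of these scores lies in $\mathcal T$, by (2.10). Using $\mathcal T_0$ in (2.9) gives the usual information bound $V_0\le V$.

### 2.4. *The corrected estimator.*

Take the first $M=M(n)$ identities, and write $\hat\Delta$ and $w$ for the associated vectors. Form $\hat\zeta$ and $\hat w$ by substituting $\hat\nu$, $\hat\chi$ and $n_d/n$ for $\nu$, $\chi$ and $\pi_d$. Put $\hat\Gamma_{\zeta w}=n^{-1}\sum_j\hat\zeta(X_j)\hat w(X_j)^\top$, and define $\hat\Gamma_{ww}$ and $\hat\Gamma_{\zeta\zeta}$ likewise. Our estimators are

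$$\hat\Lambda=\hat\Gamma_{\zeta w}(\hat\Gamma_{ww}+M^{-1}I)^{-1},\qquad \hat\tau=\tilde\tau-\hat\Lambda\hat\Delta,\qquad \hat V=\hat\Gamma_{\zeta\zeta}-\hat\Lambda\hat\Gamma_{\zeta w}^\top. \tag{2.11}$$

The correction is a single ridge regression. It needs no density estimate, and $M$ need not be matched to the unknown distributions.

## 3. Numerical properties.

We evaluate or bound $V$ in three examples. The calculations are exact and concern asymptotic variances. We have not studied the choice of $M$ in finite samples.

### 3.1. *Normal effects.*

Suppose the distributions happen to be normal, although this is not known to the statistician.

**PROPOSITION 3.1.** *Assume* (2.3), *that each $F_k$ is normal with $\sigma_k^2>0$, and that the cluster covariance matrices $\Sigma_d$ are nonsingular. Define*

$$J_m(k,k')=\sum_d\pi_d\sum_{B\in\mathcal B_{dk}}\sum_{B'\in\mathcal B_{dk'}}(\mathbf 1_B^\top\Sigma_d^{-1}\mathbf 1_{B'})^m.$$

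*Then $\mathcal T=\mathcal T_0$. For the vector of $m$th cumulants of $F_1,\dots,F_K$, where $2\le m\le q$, we have $V=m!\,J_m^{-1}$. For the real and imaginary parts of $\phi_k(x)$,*

$$\operatorname{tr}V=e^{-\sigma_k^2x^2}\sum_{m\ge2}\frac{x^{2m}}{m!}(J_m^{-1})_{kk}. \tag{3.1}$$

The case $m=2$ is the normal-theory covariance matrix for variance components. In the balanced one-way layout, the strict Cauchy–Schwarz inequality gives $(J_m^{-1})_{11}\sim(\sigma_1^2+\sigma_2^2/r)^m$. So for $k=1$, (3.1) is asymptotic to $\exp(\sigma_2^2x^2/r)$ as $x\to\infty$. This matches the variance obtained by deconvolving the group means with the error law known.

### 3.2. *Skewed errors.*

In the balanced one-way layout put $Y=X-\mu\mathbf 1$. The analysis of variance estimators of $\sigma_1^2$ and $\sigma_2^2$ are, up to $O_p(n^{-1})$, pilot estimators with influence functions

$$\zeta^{(1)}=\frac{\sum_{s\ne s'}Y_sY_{s'}}{r(r-1)}-\sigma_1^2,\qquad \zeta^{(2)}=\frac{\sum_s(Y_s-\bar Y)^2}{r-1}-\sigma_2^2. \tag{3.2}$$

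Take $r=3$, normal group effects of variance $\rho$, and centered standard exponential errors. Let $\omega$ be the average of $\frac12Y_3\{(Y_1-Y_2)^2-2\}$ over permutations of the indices. Then $\langle\omega,u\rangle$ is a multiple of the corresponding average of $\partial_3(\partial_1-\partial_2)^2(U/\chi)(0)$. By (2.10), $\omega\perp\mathcal T$. The errors have third and fourth moments 2 and 9, whence

$$\|\zeta^{(1)}\|^2=\tfrac13(6\rho^2+4\rho+1),\qquad \langle\zeta^{(1)},\omega\rangle=\tfrac23(2\rho+1),\qquad \|\omega\|^2=3(\rho+1).$$

The efficiency $V/\|\zeta^{(1)}\|^2$ of the analysis of variance is therefore at most

$$1-\frac{4(2\rho+1)^2}{9(\rho+1)(6\rho^2+4\rho+1)}.$$

This is about $0.82$ at $\rho=1$ and $0.66$ at $\rho=\frac14$, and tends to $5/9$ as $\rho\to0$.

### 3.3. *Bimodal errors.*

For any $r\ge2$, let $\mu=0$, $\xi=0$ and $\varepsilon=\pm1$ with equal probabilities. At $t=(\pi/2,\pi/2,0,\dots,0)$ each term in (2.10) vanishes, while $e^{it\cdot X}=-Y_1Y_2$. The same applies to every pair of coordinates. Thus $\zeta^{(1)}\perp\mathcal T$, and $V=0$ for $\sigma_1^2$.

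Now let $F_1=N(0,\delta)$ and $F_2=\frac12N(-1,\delta)+\frac12N(1,\delta)$. By upper semicontinuity $V\to0$ as $\delta\to0$, whereas $\|\zeta^{(1)}\|^2\to2/\{r(r-1)\}$. The efficiency of the analysis of variance tends to zero.

## 4. Theoretical properties.

### 4.1. *Efficiency.*

Let $L:\mathbb R^p\to[0,\infty)$ be bounded, continuous and symmetric, with convex sublevel sets. For an estimator $T_n$ and a set $\mathcal U\subset\Theta$, put

$$\mathcal R_n(T_n,\mathcal U)=\sup_{\theta'\in\mathcal U}E_{\theta'}L\bigl[n^{1/2}\{T_n-\tau(\theta')\}\bigr].$$

Our main result is the following.

**THEOREM 4.1.** *Assume* (2.3). *Let $\theta\in\Theta$ satisfy* (2.4), *let $\tau$ be smooth at $\theta$, and let $M\to\infty$ with $M^6/n\to0$.*

(a) *Under $\theta$, $\hat V\to V$ in probability, and*

$$n^{1/2}\{\hat\tau-\tau(\theta)\}=n^{-1/2}\sum_{j=1}^n\zeta^*(X_j)+o_p(1)\ \xrightarrow{d}\ N(0,V).$$

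(b) *For every neighborhood $\mathcal U$ of $\theta$ and every sequence of estimators $T_n$,*

$$\liminf_{n\to\infty}\mathcal R_n(T_n,\mathcal U)\ge EL\{N(0,V)\}.$$

(c) *With the infimum taken over neighborhoods of $\theta$,*

$$\inf_{\mathcal U}\limsup_{n\to\infty}\mathcal R_n(\hat\tau,\mathcal U)=EL\{N(0,V)\}.$$

In particular, $V$ does not depend on the pilot. When $V$ is nonsingular, (a) gives asymptotically exact confidence regions. Condition (2.4) is imposed only at $\theta$, and not at the other points of $\mathcal U$.

### 4.2. *Relation to the usual information bound.*

Let $\Theta_{\rm ac}$ be the subset of $\Theta$ on which each $F_k$ has a density $f_k$. Give it the complete metric

$$|\mu-\mu'|+\sum_k\int(1+x^{2q})|f_k-f_k'|\,dx, \tag{4.1}$$

where primes denote a second parameter point.

**THEOREM 4.2.** *Assume* (2.3), *and let $\tau$ be real and smooth at every point satisfying* (2.4). *At each such point,*

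$$V(\theta)=\limsup_{\theta'\to\theta}V_0(\theta').$$

*The same holds within $\Theta_{\rm ac}$ for the metric* (4.1). *Moreover,* (2.4) *holds and $V=V_0$ outside a meager subset of $\Theta_{\rm ac}$.*

Wherever $V=V_0$, Theorem 4.1(a) shows that $\hat\tau$ is also efficient in the sense of the convolution theorem. The two bounds can differ. In the balanced one-way layout with degenerate group effects and normal errors, $V_0=0$ for $\sigma_1^2$, while Theorem 4.4 below gives $V=2\sigma_2^4/\{r(r-1)\}$.

### 4.3. *Parameters that are not smooth.*

**THEOREM 4.3.** *Let $h$ be real, bounded, measurable and not band-limited. For each $k$, every nonempty open subset of $\Theta$ contains two points that give the same distribution of the data but different values of $\int h\,dF_k$.*

Under (2.3) and (2.4), bounded continuous functions $h$ therefore fall into two classes. If $h$ is band-limited, $\int h\,dF_k$ is efficiently estimated by (2.11). Otherwise no estimator is uniformly consistent on any neighborhood. Distribution functions share the second property. This is compatible with the consistency at each fixed parameter point proved by Hall and Yao (2003).

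### 4.4. *Efficiency of the analysis of variance.*

Call a pilot estimator efficient if its asymptotic variance equals $V$, that is, if its influence function lies in $\mathcal T$. The next result is in the spirit of the characterizations of normality in Kagan, Linnik and Rao (1973). A point mass counts as normal.

**THEOREM 4.4.** *Consider the balanced one-way layout with finite fourth moments, and assume* (2.4).

(a) *If the errors are normal and $r\ge2$, both analysis of variance estimators are efficient, whatever the distribution of the group effects.*

(b) *If the errors are not normal and $r\ge3$, neither is efficient.*

(c) *If $r=2$, the estimator of $\sigma_2^2$ is efficient if and only if the errors are normal or are a multiple of a centered Poisson variable.*

## 5. Technical details.

### 5.1. *Proof of Proposition* 2.1.

The assertions about $\mu$ and moments follow from the cumulant formula and (2.3)(a).

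Let $H^1$ denote the first-order $L^2$ Sobolev space, regarded as a real Hilbert space. Let $\Phi_d(x)$ comprise the monomials in $x$ of degree at most $q$ and the functions

- $t\mapsto e^{it\cdot x}$, in $H^1$ of a sufficiently large cube;
- $y\mapsto e^{iyx_s}$, in $H^1[-t_0,t_0]$;
- $y\mapsto x_{s'}e^{iyx_s}$, in $L^2[-t_0,t_0]$.

This map is continuous and has the required growth. On a compact interval $H^1$ is a Banach algebra that acts boundedly on $L^2$ by multiplication. Exponentiation, and inversion at a nonvanishing function, are infinitely differentiable operations on it. Hence (2.6) expresses $\phi_k\in H^1[-t_0,t_0]$ as an infinitely differentiable function of $\nu$.

Consider one step of (2.7). The factor involving $\mu$ may be transferred to $\chi$, which is an infinitely differentiable operation. The numerator is then real-multilinear in $\chi$ and the factors of $W$. We check that it is bounded as a map into $H^1$.

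For $B'\ne B$, the functional $v\mapsto v_{B'}$ is nonzero on the hyperplane $v_B=0$. It therefore sends Lebesgue measure on $H_T$ to a measure with bounded density. Differentiate the numerator in $x$. If the derivative falls on a factor of $W$, the Cauchy–Schwarz inequality bounds the result by a constant times $\|\chi(xa+\cdot)\|_{L^2(H_T)}$ times the product of the $H^1$ norms of the factors. If it falls on $\chi$, the same bound holds with $a\cdot\nabla\chi$ in place of $\chi$. Squaring and integrating in $x$ proves boundedness, because $(x,v)\mapsto xa+v$ is a linear isomorphism. The denominator is treated in the same way.

By (2.4), for each $x$ the zeros of $W(x,\cdot)$ form a closed nowhere dense subset of the hyperplane. So the denominator is continuous and strictly positive. By induction, $\phi_k\in H^1[-T,T]$ is an infinitely differentiable function of $\nu$ near $\nu(\theta)$, for every $T$.

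Finally, choose an even $\beta\in C_c^\infty(-T,T)$ equal to 1 near the spectrum of $h$. Then $\int h\,dF_k$ is the integral of $h$ against the inverse Fourier transform of $\beta\phi_k$. That function has $L^1$ norm at most $C\|\phi_k\|_{H^1[-T,T]}$. Thus the integral is a bounded linear functional of $\phi_k$. ∎

### 5.2. *Proof of Proposition* 2.2.

Identity (2.8) holds when the $\phi_k$ in (2.5) are replaced by arbitrary functions equal to 1 at zero. Substituting $\phi_k+z\dot\phi_k$ and differentiating at $z=0$ proves the first assertion. For the converse, translate the data so that $\mu=0$.

We prove slightly more than was stated. Let $\mathcal A_0$ consist of functions on an open interval that agree, near each point, with the Fourier transform of an integrable function. It contains $C^1$ and the transforms of finite measures. It is closed under sums, products, affine substitutions and, by Wiener's lemma, reciprocals of nonvanishing functions. A compactly supported member of $\mathcal A_0(\mathbb R)$ is the transform of an integrable function; see Katznelson (2004).

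Let $\mathcal A_q$ consist of $C^q$ functions whose $q$th derivative is in $\mathcal A_0$. By Leibniz's rule it has the same closure properties. Since $E|u_d(X)||X|^q<\infty$, the restrictions of $U$ and $\chi$ to lines belong to $\mathcal A_q$. We shall obtain $\dot\phi_k\in\mathcal A_q(\mathbb R)$.

*Step 1: representation on a dense subgroup.* The zero set of $\prod_k\phi_k$ is closed, nowhere dense and does not contain 0. By Baire's theorem there is $\eta>0$ such that $\mathbb G=\eta\mathbb Q$ avoids it. Put $c=U/\chi$ wherever $\chi\ne0$.

Take a rational relation. Its rational multiples are also rational relations, so $u\in\mathcal T$ implies

$$\sum_jU(yt^j)\prod_{j'\ne j}\chi(yt^{j'})=\sum_jU(yv^j)\prod_{j'\ne j}\chi(yv^{j'})$$

for rational $y$. By continuity this holds at $y=\eta$. Dividing by the common nonzero product in (2.8), we find that $\sum_jc(t^j)=\sum_jc(v^j)$ for every relation with coordinates in $\mathbb G$. Lists of unequal length are included, since they can be padded with zero frequencies.

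Regard contents as elements of the free abelian group on $\{1,\dots,K\}\times(\mathbb G\setminus\{0\})$. We have shown that sending the content of $t$ to $c(t)$ defines a homomorphism on the subgroup generated by contents. It extends to the whole group because $\mathbb C$ is divisible. Thus there are functions $\alpha_k$ on $\mathbb G$, with $\alpha_k(0)=0$, such that

$$c(t)=\sum_{(k,B)}\alpha_k(t_B),\qquad t\in\mathbb G^{r_d}. \tag{5.1}$$

Put $\dot\phi_k=\alpha_k\phi_k$ on $\mathbb G$. Then (2.10) holds on $\mathbb G^{r_d}$.

*Step 2: regularity near zero.* Fix $A=A(d,s,s')$. Write $\alpha_A=\sum_{k\in A}\alpha_k$, and let $e_s$ be a coordinate vector. By (5.1), for $y,\delta\in\mathbb G$,

$$c(ye_s+\delta e_{s'})-c(ye_s)=\alpha_A(y+\delta)-\alpha_A(y)+\alpha_{A^c}(\delta).$$

Take $x\in\mathbb G\cap(-t_0,t_0)$ and $\delta=\eta/m!$, so that $x$ is a multiple of $\delta$ for large $m$. Sum over the multiples of $\delta$ between 0 and $x$. Since $c$ is continuously differentiable near this segment,

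$$\alpha_A(x)+x\,\alpha_{A^c}(\delta)/\delta\ \longrightarrow\ \int_0^x\partial_{s'}c(ye_s)\,dy\qquad(m\to\infty).$$

Taking one $x\ne0$ shows that $\alpha_{A^c}(\delta)/\delta$ converges. Hence $\alpha_A$ differs from the integral by a linear function. The integrand is in $\mathcal A_{q-1}$, as are the restrictions of $\partial_{s'}U$ and $\partial_{s'}\chi$ from which it is formed. So $\alpha_A$ extends to a member of $\mathcal A_q(-t_0,t_0)$. By (2.3)(a), so do each $\alpha_k$ and each $\dot\phi_k$.

*Step 3: passage through the zeros.* Suppose every $\dot\phi_k$ extends to $\mathcal A_q(-T,T)$. Fix $k$, use the notation of (2.7), and let $|x_0|<(1+1/r)T$. The points of $\mathbb G^{r_d}$ are dense in $H_T$, and $W(x_0,\cdot)$ is nonzero on a dense open subset. Choose $v\in H_T\cap\mathbb G^{r_d}$ with $W(x_0,v)\ne0$. As $a$ is rational, (2.10) gives, for $x\in\mathbb G$ near $x_0$,

$$\dot\phi_k(x)=\frac{U(xa+v)-\phi_k(x)\dot W(x,v)}{W(x,v)}.$$

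Here $\dot W$ is formed by the product rule, and involves only arguments in $(-T,T)$. The right side is in $\mathcal A_q$ near $x_0$. These local extensions agree on overlaps because $\mathbb G$ is dense. Induction gives $\dot\phi_k\in\mathcal A_q(\mathbb R)$, and (2.10) holds everywhere by continuity.

Since $u$ is real, we may replace $\dot\phi_k(x)$ by $\frac12\{\dot\phi_k(x)+\overline{\dot\phi_k(-x)}\}$. We assume below that this has been done. ∎

### 5.3. *Proof of Proposition* 3.1.

Let $p_d$ be the normal density of a cluster. For $m\ge1$ define $u^{mk}\in\mathcal H$ by

$$u^{mk}_d=\frac1{m!\,p_d}\sum_{B\in\mathcal B_{dk}}(-\mathbf 1_B\cdot\nabla)^mp_d.$$

This is $u_b$ with $b_k$ a multiple of a Hermite polynomial and the other $b_{k'}$ zero. Truncation shows that it lies in $\mathcal T_0$. Its ratio $U/\chi$ is $\sum_B(it_B)^m/m!$.

For any $u\in\mathcal H$, the ratio $U/\chi$ is entire, and its homogeneous term of degree $m$ determines the Hermite component of $u$ of degree $m$. If $u\in\mathcal T$, Taylor expansion of (2.10), with $q$ arbitrarily large, shows that this component lies in the span of $u^{m1},\dots,u^{mK}$. Therefore $\mathcal T=\mathcal T_0$ is the orthogonal sum of these spans. Differentiating

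$$\int\frac{p_d(x-y)p_d(x-y')}{p_d(x)}\,dx=\exp(y^\top\Sigma_d^{-1}y')$$

shows that the Gram matrix in degree $m$ is $J_m/m!$.

For cumulants and characteristic functions, the derivative along an ordinary submodel is $L^2$-continuous in $b$. Hence $\langle\zeta,u^{mk}\rangle$ is the derivative of the parameter when $\log\phi_k(x)$ moves at rate $(ix)^m/m!$. For $m=1$ this changes only $\mu$. For $m\ge2$ it changes the $m$th cumulant of $F_k$ at unit rate, and no other cumulant. In particular, $J_m$ is nonsingular for $m\ge2$. Both formulas follow by projecting in each degree. ∎

### 5.4. *Proof of Theorem* 4.1: *upper bound.*

Let $\theta_n\to\theta$, arbitrarily slowly. A subscript $n$ indicates calculation under $\theta_n$, with $n_d/n$ in place of $\pi_d$. Clusters can be coupled to converge in $L^{2q}$, and then $\Phi_d(X)$ converges in $L^2$. Consequently $|\zeta_n|^2$ is uniformly integrable, and inner products among $\zeta_n$ and any fixed $w_{ni}$ converge to their values at $\theta$.

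We have $\|\hat\nu-\nu_n\|=O_p(n^{-1/2})$. Taylor expansion gives

$$\tilde\tau-\tau(\theta_n)=n^{-1}\sum_j\zeta_n(X_j)+O_p(n^{-1}),\qquad \sup_x\frac{|\hat\zeta(x)-\zeta_n(x)|}{(1+|x|)^q}=O_p(n^{-1/2}).$$

Each $\hat\chi(t)-\chi_n(t)$ has $L^4$ norm at most $Cn^{-1/2}$, and all factors in (2.8) lie in the unit disc. Because of the divisor $l^2$, we have uniformly in $i$

$$|w_{ni}|\le C,\qquad E\sup_x|\hat w_i-w_{ni}|^2\le\frac Cn,\qquad E\Bigl|\hat\Delta_i-n^{-1}\sum_jw_{ni}(X_j)\Bigr|^2\le\frac C{n^2}.$$

Let $\Gamma_{ww}$, $\Gamma_{\zeta w}$ and $\Gamma_{\zeta\zeta}$ be the population matrices at stage $n$. It follows that

$$\|\hat\Gamma_{ww}-\Gamma_{ww}\|=O_p(Mn^{-1/2}),\qquad \|\hat\Gamma_{\zeta w}-\Gamma_{\zeta w}\|+\|\hat\Delta\|=O_p(M^{1/2}n^{-1/2}).$$

The matrix $\Lambda_n=\Gamma_{\zeta w}(\Gamma_{ww}+M^{-1}I)^{-1}$ minimizes, in the positive semidefinite order,

$$Q_n(\Lambda)=\langle\zeta_n-\Lambda w_n,(\zeta_n-\Lambda w_n)^\top\rangle_n+M^{-1}\Lambda\Lambda^\top.$$

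Comparison with $\Lambda=0$ gives $\|\Lambda_n\|\le CM^{1/2}$. Comparison with fixed matrices, padded by zero columns, shows that

$$\text{every limit point of }Q_n(\Lambda_n)\text{ is at most }V. \tag{5.2}$$

Furthermore,

$$\hat\Lambda-\Lambda_n=\{\hat\Gamma_{\zeta w}-\Gamma_{\zeta w}-\Lambda_n(\hat\Gamma_{ww}-\Gamma_{ww})\}(\hat\Gamma_{ww}+M^{-1}I)^{-1}$$

has norm $O_p(M^{5/2}n^{-1/2})$. Since $M^3n^{-1/2}\to0$, these bounds yield

$$n^{1/2}\{\hat\tau-\tau(\theta_n)\}=n^{-1/2}\sum_j(\zeta_n-\Lambda_nw_n)(X_j)+o_p(1). \tag{5.3}$$

Lindeberg's condition holds because $|\zeta_n|^2$ is uniformly integrable and $|\Lambda_nw_n|\le CM=o(n^{1/2})$. By (5.2), every subsequence has a further subsequence along which (5.3) converges to $N(0,V_*)$ for some $V_*\le V$. By Anderson's (1955) inequality, $EL\{N(0,V_*)\}$ is nondecreasing in $V_*$. So the limiting risk along $\theta_n$ is at most $EL\{N(0,V)\}$. As the sequence was arbitrary, a diagonal argument gives the inequality "$\le$" in (c).

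Now take $\theta_n=\theta$. Apart from factors $n\pi_d/n_d\to1$, the summand in (5.3) is $\zeta-\Lambda_nw$. This equals $\zeta^*$ plus a term orthogonal to $\mathcal T$. By (5.2) that term tends to zero in $\mathcal H$, and $Q_n(\Lambda_n)\to V$. Finally, $Q_n(\Lambda_n)=\Gamma_{\zeta\zeta}-\Lambda_n\Gamma_{\zeta w}^\top$. The preceding bounds and the law of large numbers give $\hat V-Q_n(\Lambda_n)=o_p(1)$. This proves (a).

### 5.5. *Proof of Theorem* 4.1: *lower bound.*

**LEMMA 5.1.** *Under the conditions of Theorem* 4.1, *let $u=(u^1,\dots,u^l)^\top$ be orthonormal elements of $\mathcal T$, and let $\epsilon>0$. Every neighborhood of $\theta$ contains a point $\theta'$ and an $l$-dimensional ordinary submodel through it with the following properties. Its information matrix is at most $(1+\epsilon)I$, and the derivative of $\tau$ along it is within $\epsilon$ of $\langle\zeta,u^\top\rangle$. If $\theta\in\Theta_{\rm ac}$, this also holds for neighborhoods in the metric* (4.1).

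*Proof.* Take $\mu=0$. For a finite positive measure $P$ and a signed measure $\dot P$, put

$$\|\dot P\|_P=\sup\Bigl\{\int h\,d\dot P:\ h\text{ bounded},\ \int h^2\,dP\le1\Bigr\}.$$

When finite, this is the $L^2(P)$ norm of $d\dot P/dP$. It does not increase when $P$ is enlarged, or when both measures are transported by the same map. It is multiplicative over product measures.

Fix a type $d$. Given integrable functions $f=(f_k)$, attach $f_k$ to every effect in stratum $k$, and let $P[f]$ be the image of the product measure under (2.2). Put

$$\dot P[f,g]=\frac{d}{dz}P[f+zg]\Big|_{z=0}.$$

This is a sum over effects, in each term of which one factor $f_k$ is replaced by $g_k$.

*Step 1: adding noise.* Let $\kappa$ be the probability density proportional to

$$\int_{x-1}^{x+1}(\sin y/y)^{2q+2}\,dy.$$

It is symmetric and band-limited, and lies between two positive multiples of $(1+|x|)^{-2q-2}$. Let $\kappa_\delta$ be its rescaling by $\delta>0$, with characteristic function $\psi_\delta$. Until the end of Step 2, constants may depend on $\delta$. The density $f_k=F_k*\kappa_\delta$ satisfies

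$$f_k(x)\ge C^{-1}(1+|x|)^{-2q-2}. \tag{5.4}$$

Let $\dot\phi_{ki}$ represent $u^i$ as in Section 5.2, and let $g_{ki}$ be the real function with Fourier transform $\dot\phi_{ki}\psi_\delta$. This transform is compactly supported and belongs to $\mathcal A_q$. Therefore

$$(1+|x|)^qg_{ki}(x)\text{ is bounded and integrable.} \tag{5.5}$$

For a unit vector $y\in\mathbb R^l$ put $g_k=\sum_iy_ig_{ki}$. Let $X'$ be an independent cluster all of whose effects have density $\kappa$. Then $P[f]$ is the law of $X+\delta X'$. Comparing Fourier transforms using (2.10), we obtain

$$\int h\,d\dot P[f,g]=E\{y^\top u_d(X)\,h(X+\delta X')\}. \tag{5.6}$$

By the Cauchy–Schwarz inequality,

$$\|\dot P[f,g]\|_{P[f]}^2\le E(y^\top u_d)^2. \tag{5.7}$$

*Step 2: adjusting the tails.* The ratios $g_k/f_k$ need not be bounded. For $R\ge1$ define

$$g_k^\circ=g_k1_{\{|x|\le R\}},\qquad f_k^*=f_k+(1+|x|)^{-q}\sum_i|g_{ki}|\,1_{\{|x|>R\}},$$

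and put $\epsilon_R=\sum_{k,i}\int_{|x|>R}(1+|x|)^q|g_{ki}|$. By (5.5), $\epsilon_R\to0$ as $R\to\infty$. From (5.4), (5.5) and the definitions,

$$\int(1+|x|)^{2q}(f_k^*-f_k)\le\epsilon_R,\qquad \int(f_k^*-f_k)\le\epsilon_RR^{-2q},$$

$$\|g_k-g_k^\circ\|_{f_k^*}^2\le\epsilon_R,\qquad \|g_k^\circ\|_{f_k^*}^2\le CR^2.$$

Write

$$\dot P[f^*,g^\circ]=\dot P[f,g]-\dot P[f,g-g^\circ]+\{\dot P[f^*,g^\circ]-\dot P[f,g^\circ]\},$$

and take norms relative to $P[f^*]\ge P[f]$. The first term obeys (5.7). The second has squared norm at most $C\epsilon_R$.

The third is a finite sum of images of measures $g_k^\circ\otimes(\bigotimes f^*-\bigotimes f)$, the products running over the remaining effects. The measure in parentheses is positive, is dominated by $\bigotimes f^*$, and has mass at most $C\epsilon_RR^{-2q}$. Its squared norm relative to $\bigotimes f^*$ is at most its mass. So the third term has squared norm at most $C\epsilon_RR^{2-2q}\le C\epsilon_R$. Uniformly in $y$, therefore,

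$$\|\dot P[f^*,g^\circ]\|_{P[f^*]}\le\{E(y^\top u_d)^2\}^{1/2}+C\epsilon_R^{1/2}. \tag{5.8}$$

*Step 3: the submodel.* Define $\theta'$ by normalizing the $f_k^*$ and transferring their means to $\mu$. Before this translation, let $b_{ki}$ be $g_{ki}1_{\{|x|\le R\}}/f_k^*$ minus its mean. It is bounded. The score in direction $y$ is $d\dot P[f^*,g^\circ]/dP[f^*]$ minus its mean. Since $P[f^*]$ has mass at least 1, the variance of the score is at most the square of (5.8). Summing with weights $\pi_d$ shows that the information is at most $(1+\epsilon)I$ for large $R$.

Let $R\to\infty$ and then $\delta\to0$. Then $\theta'\to\theta$, and this holds in the metric (4.1) if $\theta\in\Theta_{\rm ac}$.

The derivative of $\nu_d$ in direction $y$ is the covariance of $\Phi_d$ with the score. As $R\to\infty$, we have $P[f^*]\to P[f]$ and $\dot P[f^*,g^\circ]\to\dot P[f,g]$ in total variation weighted by $(1+|x|)^q$. By (5.6), the derivative tends to $E\{y^\top u_d(X)\Phi_d(X+\delta X')\}$. As $\delta\to0$ this tends to $E\{y^\top u_d(X)\Phi_d(X)\}$, by dominated convergence. Since $S'$ is continuous, the derivative of $\tau$ tends to $\langle\zeta,y^\top u\rangle$. ∎

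To prove (b), we may assume that $V\ne0$ and that $\mathcal U$ is open. Let $u$ be an orthonormal basis for the span of the components of $\zeta^*$. Then $D=\langle\zeta,u^\top\rangle$ has full column rank, and $V=DD^\top$.

Apply the lemma within $\mathcal U$, obtaining information $I_\epsilon\le(1+\epsilon)I$ and derivative $D_\epsilon\to D$. For small $\epsilon$, $D_\epsilon$ has full column rank. Its columns are inner products with the scores, so the scores are linearly independent and $I_\epsilon$ is nonsingular.

The likelihood ratio of each cluster is a polynomial in the submodel parameter with bounded coefficients. The submodel is therefore locally asymptotically normal. For such a family, the local asymptotic minimax theorem [Hájek (1972); van der Vaart and Wellner (1996), Section 3.11] bounds the lower limit of the maximum risk, over any neighborhood, from below by $EL\{N(0,D_\epsilon I_\epsilon^{-1}D_\epsilon^\top)\}$. By Anderson's inequality this is at least

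$$EL\bigl[N\{0,(1+\epsilon)^{-1}D_\epsilon D_\epsilon^\top\}\bigr].$$

Letting $\epsilon\to0$ proves (b), and completes the proof of (c). ∎

### 5.6. *Proof of Theorem* 4.2.

Since $V_0\le V$ and $V$ is upper semicontinuous, $\limsup V_0(\theta')\le V(\theta)$. If $V(\theta)>0$, apply Lemma 5.1 to $u=\zeta^*/\|\zeta^*\|$. For small $\epsilon$ it gives points arbitrarily near $\theta$ at which

$$V_0(\theta')\ge\{V(\theta)^{1/2}-\epsilon\}^2/(1+\epsilon).$$

This proves the envelope formula in both topologies.

Within $\Theta_{\rm ac}$, the set where a given $\phi_k$ vanishes on a given rational interval is closed. It is nowhere dense, as mixing with a little of a normal law shows. So (2.4) holds outside a meager set, and the open set where $\tau$ is smooth is dense. On that set,

$$V_0=\sup_b\{2\langle\zeta,u_b\rangle-\|u_b\|^2\},$$

where $b$ ranges over bounded functions, centered under the current distributions. For fixed $b$ both terms are continuous in (4.1). For the second, note that a bounded variable $Y$ satisfies

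$$E\{E(Y\mid X)^2\}=\sup_{|h|\le\sup|Y|}E\{2h(X)Y-h(X)^2\},$$

which is Lipschitz in total variation. Hence $V_0$ is finite and lower semicontinuous, and so is continuous outside a meager set. At a continuity point satisfying (2.4), the envelope formula gives $V=V_0$. ∎

### 5.7. *Proof of Theorem* 4.3.

We use the classical device of compactly supported characteristic functions. After convolving all distributions with $\kappa_\delta$, we remain in the open set and have densities that satisfy (5.4) and have spectra in $[-T,T]$, for some $T\ge1$.

The spectrum of $h$ is symmetric and unbounded. So there are $x_0>2rT$ and a real Schwartz function $g$, with spectrum within distance 1 of $\pm x_0$, such that $\int hg\ne0$. All moments of $g$ vanish. After multiplying $g$ by a small constant, $f_k+g$ and $f_k-g$ are centered densities giving points of the open set.

Expand (2.5) at these two points. A term containing an odd number of transforms of $g$ can be nonzero only if $|t\cdot\mathbf 1|\ge x_0-rT>rT$. The factors from any other stratum vanish unless $|t\cdot\mathbf 1|\le rT$. Only even terms survive, and so the two points give the same distribution of the data. ∎

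### 5.8. *Proof of Theorem* 4.4.

Take $\mu=0$ and $q=2$. Near the origin put $\gamma=(\log\phi_1)'$, $\lambda=(\log\phi_2)'$ and $x=\sum_st_s$. Both $\gamma$ and $\lambda$ are three times continuously differentiable, and

$$-\frac{E(X_sX_{s'}e^{it\cdot X})}{\chi(t)}=\gamma'(x)+1_{\{s=s'\}}\lambda'(t_s)+\{\gamma(x)+\lambda(t_s)\}\{\gamma(x)+\lambda(t_{s'})\}. \tag{5.9}$$

Call a function *additive* if near the origin it equals $\alpha(x)+\sum_s\beta(t_s)$ with $\alpha,\beta\in C^2$. Define

$$G_2(t)=\sum_{s<s'}\lambda(t_s)\lambda(t_{s'}),\qquad G_1(t)=G_2(t)+(r-1)\gamma(x)\sum_s\lambda(t_s).$$

By (3.2) and (5.9), the ratio $U/\chi$ for $\zeta^{(k)}$ is a nonzero multiple of $G_k$ plus an additive function. By Proposition 2.2, efficiency therefore requires that $G_k$ be additive.

If the errors are normal, then $\lambda(t)=-\sigma_2^2t$ on the whole line. Use $\sum_{s\ne s'}t_st_{s'}=x^2-\sum_st_s^2$ in (5.9). Both influence functions then have the form (2.10), with $\dot\phi_1$ a linear combination of $\phi_1$, $x^2\phi_1$, $x\phi_1'$ and $\phi_1''$, and $\dot\phi_2$ a polynomial times $\phi_2$. Since $U(0)=0$, subtracting $\dot\phi_k(0)\phi_k$ from each $\dot\phi_k$ leaves (2.10) unchanged and makes the values at zero vanish. This proves (a).

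Assume now that $\sigma_2^2>0$. For $r\ge3$, the operator $\partial_3(\partial_1-\partial_2)$ annihilates additive functions. Applied to $G_2$ and $G_1$ it gives, respectively,

$$\{\lambda'(t_1)-\lambda'(t_2)\}\lambda'(t_3),\qquad \{\lambda'(t_1)-\lambda'(t_2)\}\{\lambda'(t_3)+(r-1)\gamma'(x)\}.$$

The second factor in each product is strictly negative at the origin. If either estimator is efficient, $\lambda'$ must therefore be constant near zero. Then $\phi_2$ agrees locally with a normal characteristic function, so the errors have the moments of a normal law and are normal. This proves (b).

For $r=2$, additivity of $G_2$ implies that $\lambda'(t_1)\lambda'(t_2)$ depends only on $t_1+t_2$. It therefore equals $\lambda'(0)\lambda'(t_1+t_2)$. Hence $\lambda'(t)=-\sigma_2^2e^{ibt}$ near zero, where $b$ is real because $\lambda'(-t)=\overline{\lambda'(t)}$. The case $b=0$ is normal. Otherwise

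$$\log\phi_2(t)=\sigma_2^2b^{-2}(e^{ibt}-1-ibt)$$

near zero, which identifies the error as $b$ times a centered Poisson variable. Conversely, for that law $\lambda(t_1)\lambda(t_2)$ is a constant multiple of $\lambda(t_1+t_2)-\lambda(t_1)-\lambda(t_2)$ everywhere. The terms of (5.9) involving $\gamma$ cancel in $\zeta^{(2)}$, and so (2.10) holds. This proves (c). ∎
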